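# A Short Existence Proof for Generalized Quasi-Variational Inequalities with Discontinuous Operators

Claude

*Autonomous unpublished manuscript*

We give a short proof of Lunsford's existence theorem for generalized quasi-variational inequalities on a compact convex set. In this theorem the constraint map is lower semicontinuous with a closed graph and nonempty convex values, and continuity of the operator is replaced by a closed graph condition on an associated map. We measure infeasibility and failure of the inequality by two continuous functions and apply Ky Fan's inequality to their maximum. The proof works in any real normed space, and the only theorem it assumes is Brouwer's.

## I. INTRODUCTION

Quasi-variational inequalities describe equilibrium problems in which the admissible set depends on the unknown. Let $X$ be a real normed space with dual $X^*$, let $K\subset X$, and let $F:K\to2^{X^*}$ and $G:K\to2^K$ be set valued maps. The generalized quasi-variational inequality $GQVI(K,F,G)$, studied in $\mathbb R^n$ by Chan and Pang [4], asks for

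$$x_0\in G(x_0)\ \text{ and }\ y_0\in F(x_0)\quad\text{with}\quad\langle y_0,x_0-u\rangle\le0\ \text{ for all }u\in G(x_0).$$

Lunsford [10, Theorem 3.1] proved an existence theorem for this problem on a compact convex subset of a separable Banach space, with continuity of $F$ replaced by condition (i) of Theorem 3.1 below. Her proof enlarges the values of $G$, builds a sequence of auxiliary lower semicontinuous maps, applies the theorems of Michael and Schauder to each, and passes to a limit. The problem can also be treated as a one-person abstract economy, either by the best reply argument of Shafer and Sonnenschein [12] or by approximation [13].

The proof given here needs no selection theorem, no fixed point theorem for set valued maps, and no approximating problems. We write down one explicit function, and Ky Fan's inequality for that function produces $x_0$. We obtain both conclusions of Lunsford's theorem without using separability or completeness. The contribution is the proof, since equilibrium theorems of this kind are already known in more general spaces.

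Section II contains two classical lemmas with their proofs, and Section III proves the theorem. In Section IV we compare the argument with earlier ones and give the sources of its ingredients.

## II. PRELIMINARIES

All vector spaces are real. We write $\operatorname{co}(A)$ for the convex hull of $A$ and $\operatorname{dist}(z,A)$ for the distance from $z$ to $A$. On $X\times X$ we use the norm $\|x\|+\|w\|$.

As in [10], the notation $G:K\to2^Y$ includes the requirement that every $G(x)$ be nonempty. The graph of $G$ is $\operatorname{Gr}G=\{(x,v):v\in G(x)\}$. The map $G$ is lower semicontinuous if $\{x:G(x)\cap V\ne\emptyset\}$ is open for every open $V\subset Y$.

The first lemma is the part of Berge's maximum theorem [1] that concerns the optimal value.

**Lemma 2.1.** *Let $K$ be a compact metric space, let $G:K\to2^K$ be lower semicontinuous with a closed graph, and let $\psi:K\times K\to\mathbb R$ be continuous. Then $M(x)=\max_{v\in G(x)}\psi(x,v)$ is continuous on $K$, and so is the corresponding minimum.*

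*Proof.* The maximum exists because $G(x)$ is compact. Let $c\in\mathbb R$. The set $\{M\ge c\}$ is closed, being a projection of the compact set $\operatorname{Gr}G\cap\{\psi\ge c\}$. If $M(x)>c$, then $\psi>c$ on an open neighborhood $U\times V$ of some $(x,v)\in\operatorname{Gr}G$. Every $x'$ near $x$ lies in $U$ and has $G(x')\cap V\neq\emptyset$, so $M(x')>c$. Hence $\{M>c\}$ is open, and $M$ is continuous. For the minimum, replace $\psi$ by $-\psi$. ∎

The second lemma is the continuous case of Ky Fan's inequality [8], with the diagonal convexity hypothesis of Zhou and Chen [14]. We include the standard proof.

**Lemma 2.2 (Ky Fan's Inequality).** *Let $C$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $h:C\times C\to\mathbb R$ satisfy:*

(a) *$h(\cdot,w)$ is continuous for each $w\in C$.*

(b) *If $w_1,\dots,w_n\in C$ and $x\in\operatorname{co}\{w_1,\dots,w_n\}$, then $h(x,w_i)\le0$ for some $i$.*

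*Then some $x_0\in C$ satisfies $h(x_0,w)\le0$ for all $w\in C$.*

*Proof.* Otherwise the open sets $\{x:h(x,w)>0\}$ cover $C$. Choose a finite subcover, indexed by $w_1,\dots,w_n$, and put $a_i(x)=\max\{h(x,w_i),0\}$. By Brouwer's theorem, the continuous self-map

$$x\longmapsto\frac{\sum_i a_i(x)\,w_i}{\sum_i a_i(x)}$$

of the polytope $\operatorname{co}\{w_1,\dots,w_n\}$ has a fixed point $x$. This point is a convex combination of those $w_i$ for which $h(x,w_i)>0$, contrary to (b). ∎

## III. MAIN RESULT

For a separable Banach space $X$, the following is [10, Theorem 3.1].

**Theorem 3.1.** *Let $K$ be a nonempty compact convex subset of a normed space $X$, and let $F:K\to2^{X^*}$ and $G:K\to2^K$ satisfy:*

(i) *The map*

$$L(x)=\Big\{w\in K:\inf_{y\in F(x)}\langle y,x-w\rangle\le0\Big\}$$

*has a closed graph in $K\times K$.*

(ii) *$G$ is lower semicontinuous, its graph is closed, and its values are nonempty and convex.*

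*Then some $x_0\in G(x_0)$ satisfies*

$$\inf_{y\in F(x_0)}\langle y,x_0-u\rangle\le0\quad\text{for all }u\in G(x_0).\tag{1}$$

*If $F(x_0)$ is moreover convex and weak\* compact, then a single $y_0\in F(x_0)$ satisfies $\langle y_0,x_0-u\rangle\le0$ for all $u\in G(x_0)$.*

*Proof.* The set $\operatorname{Gr}L$ is closed and contains the diagonal of $K\times K$. For $x,w\in K$ put

$$e(x,w)=\operatorname{dist}\big((x,w),\operatorname{Gr}L\big),\qquad m(x)=\max_{v\in G(x)}e(x,v),$$

and

$$g(x,w)=\max\big\{\operatorname{dist}(w,G(x)),\ m(x)-e(x,w)\big\}.$$

The function $e$ is continuous and vanishes exactly when $w\in L(x)$. In particular,

$$g(x,x)=\max\big\{\operatorname{dist}(x,G(x)),\ m(x)\big\}.\tag{2}$$

We apply Lemma 2.2 on $K$ to $h(x,w)=g(x,x)-g(x,w)$. Condition (a) holds because $m(x)$, $\operatorname{dist}(x,G(x))$, and $\operatorname{dist}(w,G(x))$ are continuous in $x$ by Lemma 2.1.

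For (b), let $x=\sum_k t_kw_k$ be a convex combination of points of $K$. The distance to the convex set $G(x)$ is a convex function, so for some $i$,

$$\operatorname{dist}(x,G(x))\le\operatorname{dist}(w_i,G(x))\le g(x,w_i).$$

Take any $y\in F(x)$. Since $\sum_k t_k\langle y,x-w_k\rangle=0$, we have $\langle y,x-w_j\rangle\le0$ for some $j$. Then $w_j\in L(x)$, so

$$m(x)=m(x)-e(x,w_j)\le g(x,w_j).$$

By (2), $g(x,x)\le\max\{g(x,w_i),g(x,w_j)\}$, which proves (b).

Hence there is an $x_0\in K$ with $g(x_0,x_0)\le g(x_0,w)$ for all $w\in K$. Choose $w\in G(x_0)$ with $e(x_0,w)=m(x_0)$. Then $g(x_0,w)=0$, so (2) gives

$$\operatorname{dist}(x_0,G(x_0))=0\quad\text{and}\quad m(x_0)=0.$$

The first equality gives $x_0\in G(x_0)$, as $G(x_0)$ is closed. The second gives $G(x_0)\subset L(x_0)$, which is (1).

For the last assertion, give $X^*$ the weak\* topology and apply Lemma 2.2 on the compact convex set $F(x_0)\times G(x_0)$ to the function

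$$\big((y,u),(y',u')\big)\longmapsto\langle y,x_0-u'\rangle-\langle y',x_0-u\rangle .$$

It is continuous in $(y,u)$, so (a) holds. It is affine in $(y',u')$ and vanishes when $(y',u')=(y,u)$, so (b) holds. We obtain $(y_0,u_0)\in F(x_0)\times G(x_0)$ with

$$\langle y_0,x_0-u'\rangle\le\inf_{y'\in F(x_0)}\langle y',x_0-u_0\rangle\quad\text{for all }u'\in G(x_0).$$

The right side is at most $0$ by (1). ∎

Some fixed point principle is unavoidable here. Taking $F(x)=\{0\}$ and $G(x)=\{f(x)\}$ for a continuous $f:K\to K$ shows that Theorem 3.1 contains Brouwer's theorem.

## IV. COMPARISON OF PROOFS

We list the earlier methods known to us and the steps in them that the proof above removes.

(1) *Continuous selections.* Lunsford [10] works with the closed $1/j$-neighborhood of $G(x)$ in $K$, and deletes $L(x)$ from it whenever it contains $x$. She then has to prove lower semicontinuity of the resulting map, use a version of Michael's theorem for values that need not be closed, and let $j\to\infty$. Kneser's minimax theorem [9] supplies $y_0$. Castellani and Giuli [2, 3] also use selection theorems for such values, and allow more general constraint maps than we do. Our proof constructs no auxiliary set valued map, and the same lemma yields both $x_0$ and $y_0$.

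(2) *Best replies.* The closest argument is that of Shafer and Sonnenschein [12], given in $\mathbb R^n$. The idea of maximizing the distance $e(x,\cdot)$ over $G(x)$ is theirs. Since $e(x,\cdot)$ is not assumed quasi-concave, they take the convex hull of the set of maximizers and apply Kakutani's theorem. To adapt this to a normed space, one shows that the maximizers depend upper semicontinuously on $x$ and that their closed convex hulls do too. One then applies the Kakutani–Fan–Glicksberg theorem and checks that a fixed point of the convexified map is a solution. We use only the continuity of the maximum value $m$, so the map of maximizers, its convexification, and the set valued fixed point theorem all drop out.

(3) *Approximation.* Tan and Yuan [13], using a method of Tulcea, obtain equilibria of abstract economies by applying an existence theorem for qualitative games to approximating problems. This covers much more than Theorem 3.1, but requires enlarged constraints and a passage to the limit. The point that Lemma 2.2 gives us is already an exact solution.

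(4) *Fixed points of a solution map.* Cotrina and Zúñiga [6] give a short proof for quasi-equilibrium problems by solving the problem on each set $G(x)$ and applying Kakutani's theorem to the solution map. In the present setting they would require the sets $\{x:w\in L(x)\}$ to be convex, which Theorem 3.1 does not assume.

Our other ingredients also have precedents. Comparing the distances from $x$ and from $w$ to the image of $x$ goes back to Fan's best approximation theorem [7]. Cotrina and Fierro [5] absorb constraints into payoff functions by means of inverse maximum theorems. They also derive the Kakutani–Fan–Glicksberg theorem by applying Fan's inequality to a difference $\theta(x,w)-\theta(x,x)$, with $\theta$ quasi-concave in $w$. The maximum of a constraint violation and an objective difference is familiar in constrained optimization as the improvement function; see, for example, [11]. The last step of our proof is the usual derivation of a saddle point from Fan's inequality.

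What we have not found elsewhere is the use of the function $g$ in an existence proof. It works because each of its two entries $\varphi$ satisfies

$$\varphi(x,x)\le\max_i\varphi(x,w_i)\quad\text{whenever }x\in\operatorname{co}\{w_1,\dots,w_n\},$$

and this property passes to the maximum of two functions. The constraint and the inequality can therefore be treated together, with no need for $g(x,\cdot)$ to be quasi-convex.
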